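# On the optimality of ℓ₁-minimization over the Szegő dictionary in Hardy space

Claude

*Autonomous unpublished manuscript*

**This paper studies $\ell_1$-minimization over the normalized Szegő kernels of $H^2(\mathbb D)$, with parameters in any closed set that is sufficiently dense in the hyperbolic metric. On a separated grid of this kind, the minimal $\ell_1$ expansion of a signal also has minimal $\ell_p$ quasi-norm, up to a constant factor, for $1/3\le p<1$. We then consider signals with best $k$-term error $O(k^{-s})$, $1/2<s\le5/2$, and Sobolev smoothness $0<t<s$, $t\le2$. With high probability, $\ell_1$-minimization recovers all of them from $m$ Gaussian measurements with error $O((\log m/m)^s)$. No $m$ linear measurements and no decoder do better on this class. Kernels with poles of sufficiently high order give the same result for any prescribed $s>1/2$. The poles of the signal need not be separated or lie on the grid.**

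**Keywords:** Hardy space; Szegő kernel; $\ell_1$-minimization; compressed sensing; rational approximation; coherent dictionary

## 1. Introduction

A redundant dictionary is useful only if its short expansions can be found. In $H^2(\mathbb D)$ the natural dictionary consists of the normalized Szegő kernels
$$e_a(z)=\frac{\sqrt{1-|a|^2}}{1-\bar az},\qquad a\in\mathbb D,$$
on which adaptive Fourier decomposition is built [1]. Li and Qian [2] estimated the singular values of this dictionary and proposed to compute expansions by basis pursuit (BP) [3].

For a complex measure $\mu$ with total variation $\|\mu\|$, put $T\mu=\int e_a\,d\mu(a)$. Let $\Pi_K$ be the projection onto the polynomials of degree less than $K$. We consider three programs, over measures carried by a set $\Lambda\subset\mathbb D$:
$$\min\|\mu\|\quad\text{subject to}\quad T\mu=f,\tag{1}$$
$$\min\|\mu\|\quad\text{subject to}\quad \Pi_KT\mu=\Pi_Kf,\tag{2}$$
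$$\min\|\mu\|\quad\text{subject to}\quad \|\Phi\Pi_KT\mu-b\|\le\eta.\tag{3}$$
The first is BP. The second is its truncation to the leading singular vectors, which are the monomials when the parameters are distributed in a rotation invariant way. The third is compressed sensing (CS) with a random matrix $\Phi$ and data $b$. These are the programs of [2], except that we use Taylor coefficients instead of boundary samples and do not split coefficients into real and imaginary parts. The experiments in [2] indicate that BP returns sparse expansions and that CS performs nearly as well. Our aim is to prove this.

The existing theory does not apply. An $\ell_1$-minimizer is known to be an $\ell_p$-minimizer for sufficiently sparse signals in incoherent dictionaries [4]. Uniform guarantees for (3) assume a restricted isometry or null space property [5, 6]. The bounds of [7] allow coherence, but depend on the descent cone of the individual signal. Super-resolution theory [8] assumes separated parameters. For a general coherent dictionary one has Vershynin's error bound [9], which decays like $m^{-1/2}$ in the number $m$ of measurements. Shah et al. [10] obtained a similarly slow rate for denoising with single-pole atoms, and asked for fast rates. Stronger results are available for other methods: $\ell_1$-analysis [11], low-rank Hankel recovery [12, 13], and the linear coefficients of localized frames [14].

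The Szegő dictionary has coherence one and is not a frame. Its correlations decay like $e^{-d/2}$ in the hyperbolic distance $d$, while the area of a disc grows like $e^d$. In fact exact recovery is false. The BP solution for a sum of two kernels can be a measure without atoms, and (3) can fail to recover this signal for every $\Phi$ with fewer than $2K-5$ real rows (Example 1).

We show that $\ell_1$-minimization is nevertheless optimal in order, provided that $\Lambda$ is sufficiently dense. Theorem 1 bounds the part of any near-minimizer that lies outside $n$ hyperbolic unit discs. It follows that on a separated grid BP solves the nonconvex $\ell_p$ problem up to a constant for $1/3\le p<1$, and that its largest terms realize the rate $n^{-s}$ of best approximation for $1/2<s\le5/2$ (Theorem 2). In the same range of $s$, and under a mild Sobolev condition, (3) attains the minimax rate $(\log m/m)^s$ (Theorem 3). Multiple poles extend this to any given $s>1/2$ (Theorem 4).

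The proof localizes the dual certificate $g$. Wherever $(1-|z|^2)^{1/2}|g(z)|$ is nearly maximal, analyticity forces the argument of $g$ to turn at a definite speed. Averaging $g$ over small rotations therefore lowers it by a definite second-order amount. We glue such averages at different scales by solving a $\bar\partial$-equation.

Section 2 sets up the notation and proves four lemmas. Section 3 contains the theorems, and Section 4 gives two examples.

## 2. Preliminaries and notations

We write $\|f\|$ for the $H^2$ norm and $f_j$ for the Taylor coefficients. Constants $c,C$, and those implied by $\lesssim$ and $\asymp$, are positive and absolute unless stated otherwise. Let $dA$ be normalized area, $d\lambda=(1-|z|^2)^{-2}dA$, and $y_z=1-|z|$. The hyperbolic distance $d$ has line element $2|dz|/(1-|z|^2)$, and a *unit disc* is a closed hyperbolic disc of radius one. Recall that
$$|1-\bar\zeta z|\asymp y_z+|z-\zeta|\asymp y_\zeta+|z-\zeta|,\qquad e^{d(z,\zeta)}\asymp\frac{|1-\bar\zeta z|^2}{y_zy_\zeta}.\tag{4}$$

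For a function $g$ on $\mathbb D$ put $g^*(z)=(1-|z|^2)^{1/2}g(z)$ and $\|g\|_*=\sup|g^*|$. If $g\in H^2$, then $g^*(a)=\langle g,e_a\rangle$. By Cauchy's estimates, the derivatives of $g^*$ of order $j\le3$ are $O(\|g\|_*y_z^{-j})$. In particular
$$|g^*(z)-g^*(\zeta)|\lesssim\|g\|_*\,d(z,\zeta).\tag{5}$$
A polynomial $g$ of degree less than $K$, where $K\ge1$, satisfies
$$|g^*(z)|\lesssim(Ky_z)^{1/2}\|g\|_*,\tag{6}$$
because its maximum on the unit circle is comparable to its maximum on $|z|=1-1/(2K)$.

**Standing assumption.** The set $\Lambda$ is closed in $\mathbb D$, and every point of $\mathbb D$ is within hyperbolic distance $\varepsilon_0$ of it. The absolute constant $\varepsilon_0>0$ is fixed in Lemma 2.1.

Thus $\Lambda$ may be $\mathbb D$ itself. It may also be a *separated* grid, meaning that its mutual distances are bounded below. Put
$$\mathcal B=\{g\in H^2:|g^*|\le1\text{ on }\Lambda\}.$$
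By (5), $\|g\|_*\le1+C\varepsilon_0\le2$ for $g\in\mathcal B$. The map $g\mapsto g^*$ takes $H^2$ into $C_0(\Lambda)$. Weak-star compactness and the Hahn–Banach theorem therefore give
$$\|f\|_\Lambda:=\min\{\|\mu\|:\mu\text{ carried by }\Lambda,\ T\mu=f\}=\sup_{g\in\mathcal B}\operatorname{Re}\langle f,g\rangle.\tag{7}$$
Hence $\|T\nu\|_\Lambda\le2\|\nu\|$ for every measure $\nu$ on $\mathbb D$. By the same compactness, (1)–(3) have minimizers whenever they are feasible.

We measure sparsity by
$$\tau_k(\nu)=\inf\{|\nu|(\mathbb D\setminus U):U\text{ a union of at most }k\text{ unit discs}\},$$
$$\sigma_k(f)=\inf\Big\{\Big\|f-\sum_{i=1}^ku_ie_{a_i}\Big\|:u_i\in\mathbb C,\ a_i\in\mathbb D\Big\}.$$
The effect of truncation is measured by
$$r_K(f)=\Big(\sum_j\min\{1,(j+1)/K\}^4|f_j|^2\Big)^{1/2}.$$

For real $K\ge1$ let $\kappa_K$ be the Jackson kernel [15], that is, the multiple of $(\sin(Mt/2)/\sin(t/2))^4$, $M=\lceil K/2\rceil$, with integral one over $[-\pi,\pi]$. It has degree less than $K$, and
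$$\int t^2\kappa_K(t)\,dt\lesssim K^{-2},\qquad \kappa_K(t)\gtrsim K\quad(|t|\le1/K).$$
With a constant $A\ge1$ to be chosen, define
$$J_Kg(z)=(1-AK^{-2})_+\int_{-\pi}^{\pi}g(e^{it}z)\kappa_K(t)\,dt,\qquad \omega_K(z)=\min\{1,(Ky_z)^{-2}\}.$$
The operator $J_K$ is self-adjoint on $H^2$, increases neither $\|\cdot\|$ nor $\|\cdot\|_*$, and takes values in the polynomials of degree less than $K$. Also $\|f-J_Kf\|\lesssim r_K(f)$.

*Lemma 2.1*

The constants $A$ and $\varepsilon_0$ can be chosen so that, for all $g\in\mathcal B$ and $K\ge1$,
$$|(g-J_Kg)^*|\le C\omega_K,\qquad |(J_Kg)^*|\le\max\{|g^*|,1-c\}-c\,\omega_K\quad\text{on }\mathbb D.$$

*Proof*

First assume $\|g\|_*\le1$. Fix $z$, and write $y=y_z$, $\omega=\omega_K(z)$. Let $\varphi(t)=e^{i\alpha}g^*(e^{it}z)$, with $\alpha$ chosen so that $q=\int\varphi\kappa_K\ge0$. Put
$$D(t)=\varphi(0)-\tfrac12(\varphi(t)+\varphi(-t)).$$
Then $|D(t)|\lesssim\min\{1,t^2/y^2\}$, so
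$$q=\varphi(0)-\int D\kappa_K,\qquad\Big|\int D\kappa_K\Big|\le C_1\omega.$$
Take $A=8(C_1+1)$. Since $\omega\ge K^{-2}$, the first inequality follows.

We claim that, for a small absolute $\varepsilon\in(0,1/2)$,
$$|(J_Kg)^*(z)|>1-\varepsilon\quad\Longrightarrow\quad|(J_Kg)^*(z)|\le|g^*(z)|-c\omega.\tag{8}$$
Assume the hypothesis, so that $q>1-\varepsilon$ and $K^2>A$. If $|z|<1/2$, then $\omega\le4K^{-2}$ and
$$|(J_Kg)^*(z)|=q-AqK^{-2}\le|\varphi(0)|+C_1\omega-A\omega/8=|g^*(z)|-\omega.$$

Now let $|z|\ge1/2$. By (6), $Ky\gtrsim1$, so $\varphi$ has Lipschitz constant $O(K)$. Put $\vartheta=1-\operatorname{Re}\varphi(0)$. The nonnegative function $1-\operatorname{Re}\varphi$ is at least $\vartheta/2$ on $|t|\le c\vartheta/K$, whence
$$\varepsilon>\int(1-\operatorname{Re}\varphi)\kappa_K\gtrsim\vartheta^2.$$
Thus $\vartheta=o(1)$ and $\varphi(0)=1+o(1)$, where $o(1)$ tends to zero with $\varepsilon$, uniformly in $g,z,K$.

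Suppose that a real function $F\le1$ on $|t|\le y/4$ has $F(0)=1-o(1)$ and $|F^{(j)}|\lesssim y^{-j}$ for $j\le3$. Taylor's formula gives $F'(0)=o(y^{-1})$ and $F''(0)\le o(y^{-2})$. Applying this to $F(t)=|g^*(e^tz)|^2$ yields
$$\operatorname{Re}\frac{zg'(z)}{g(z)}=\frac{|z|^2}{1-|z|^2}+o(y^{-1}).$$
Hence $|\varphi'(0)|=|\varphi(0)|\,|zg'(z)/g(z)|\gtrsim y^{-1}$. Applying it to $F=|\varphi|^2$ yields
$$|\varphi'(0)|^2+\operatorname{Re}\big(\overline{\varphi(0)}\varphi''(0)\big)\le o(y^{-2}).$$
Therefore $\operatorname{Re}\varphi''(0)\le-cy^{-2}$, and $\operatorname{Re}D(t)\ge ct^2/y^2$ on an interval $|t|\le c_1y$. This interval contains $|t|\le c_2/K$ for an absolute $c_2\in(0,1]$. Moreover $\operatorname{Re}D\ge-\vartheta$ everywhere. Consequently
$$\int\operatorname{Re}D\,\kappa_K\ge\frac c{(Ky)^2}-\vartheta\int_{|t|>c_1y}\kappa_K\ge\frac{c-C\vartheta}{(Ky)^2}\gtrsim\omega$$
for small $\varepsilon$. This proves (8).

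Finally, choose $\varepsilon_0$ so that $\|g\|_*\le1+\varepsilon/2$ on $\mathcal B$, and apply the above to $g/(1+\varepsilon/2)$. At each point, $|(J_Kg)^*|$ is at most $1-\varepsilon/2$ or at most $|g^*|-c\omega_K$. □

For a parameter $L\ge4$ put
$$v_a(z)=\Big(1+e^{-3L}\frac{|z-a|}{y_z}\Big)^2e^{d(z,a)/L}.$$
A *weight* is a function $w=\min\{1,t_1v_{a_1},\dots,t_kv_{a_k}\}$ with $k\ge0$ and $t_i>0$. By the triangle inequality, each $v_a$, and hence each weight, satisfies
$$w(\zeta)\le w(z)\Big(\max\Big\{1,\frac{y_z}{y_\zeta}\Big\}+e^{-3L}\frac{|z-\zeta|}{y_\zeta}\Big)^2e^{d(z,\zeta)/L}.\tag{9}$$

The next lemma is the main step. It uses the representation of concave functions familiar from interpolation theory [16], and a weighted Cauchy formula of the type in [17].

*Lemma 2.2*

There is an absolute value of $L$ with the following property. Let $w$ be a weight such that $\{w<1\}$ is covered by $n\ge1$ unit discs. For every $g\in\mathcal B$ there is $\tilde g\in H^2$ with
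$$\|\tilde g\|\le C\sqrt n,\qquad|(g-\tilde g)^*|\le Cw\ \text{ on }\mathbb D,\qquad|\tilde g^*|\le1-cw\ \text{ on }\Lambda.$$

*Proof*

Until $L$ is fixed, all constants are independent of it.

*Step 1: a partition of unity.* The functions $(1-|L^{-1}\log(1/y_z)-j|)_+$, $j\ge0$, have sum one. For $j\ge3$, split the $j$th function further by the periodic piecewise linear hat functions of $\arg z$ with $\lceil e^{(j-2)L}\rceil$ equally spaced nodes. This gives a locally finite Lipschitz partition of unity $\{\chi_Q\}$, indexed by the compact supports $Q$.

On a support of level $j$ we have $e^{-(j+1)L}\le y_z\le e^{-(j-1)L}$, and the Euclidean diameter is $O(e^{-(j-2)L})$. Hence, almost everywhere,
$$\sum_Q|\nabla\chi_Q(z)|\lesssim\frac1{Ly_z}.$$
For $z,\zeta\in Q$ we have $|z-\zeta|/y_\zeta\lesssim e^{3L}$ and $d(z,\zeta)\le6L+C$. By (9),
$$w(\zeta)\lesssim w(z)\max\{1,y_z/y_\zeta\}^2\qquad(z,\zeta\in Q).\tag{10}$$

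*Step 2: local certificates.* The function
$$\psi(x)=\min_{\zeta\in Q}w(\zeta)(1+xy_\zeta^2),\qquad x\ge0,$$
is positive, concave and nondecreasing. By (10),
$$cw(z)\le\psi(y_z^{-2})\le2w(z)\qquad(z\in Q).$$
Let $x_1=\max_Qy_z^{-2}$. Replace $\psi$ by $x\psi(1)$ on $[0,1]$ and by $\psi(x_1)$ on $[x_1,\infty)$. The result is still concave, so
$$\psi(x)=\int_{[1,x_1]}\min\{1,x/u\}\,d\pi(u)\qquad(1\le x\le x_1)$$
for a positive measure $\pi$ of mass $\psi(x_1)\le2$. In particular $\int\omega_{\sqrt u}(z)\,d\pi(u)\asymp w(z)$ on $Q$. Define
$$h_Q=\frac12\int(g-J_{\sqrt u}\,g)\,d\pi(u),\qquad g_Q=g-h_Q.$$
Then $g_Q$ is a convex combination of $g$ and the functions $J_{\sqrt u}\,g$. Lemma 2.1 gives
$$|h_Q^*|\le Cw\ \text{ on }Q,\qquad|g_Q^*|\le1-cw\ \text{ on }Q\cap\Lambda.\tag{11}$$
If $w\equiv1$ on $Q$, we take instead $h_Q=g$ and $g_Q=0$. This also satisfies (11).

*Step 3: gluing.* The function $G=\sum\chi_Qg_Q$ is Lipschitz and is supported in $n$ discs of hyperbolic radius $O(L)$. It satisfies
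$$|G^*|\le2,\quad|(g-G)^*|\le Cw\ \text{ on }\mathbb D,\qquad|G^*|\le1-cw\ \text{ on }\Lambda.$$
Since $\sum\bar\partial\chi_Q=0$, we have $\bar\partial G=-\sum h_Q\bar\partial\chi_Q$, and so $|\bar\partial G(\zeta)|\lesssim L^{-1}w(\zeta)y_\zeta^{-3/2}$. Set
$$\tilde g(z)=4\int\frac{G(\zeta)(1-|\zeta|^2)^3}{(1-\bar\zeta z)^5}\,dA(\zeta).$$
The Cauchy–Pompeiu formula, applied to $\zeta\mapsto G(\zeta)\big((1-|\zeta|^2)/(1-\bar\zeta z)\big)^4$, gives
$$G(z)-\tilde g(z)=\int\bar\partial G(\zeta)\Big(\frac{1-|\zeta|^2}{1-\bar\zeta z}\Big)^4\frac{dA(\zeta)}{z-\zeta}.$$
By (4), (9) and $L\ge4$,
$$w(\zeta)\lesssim w(z)\,|1-\bar\zeta z|^{5/2}y_\zeta^{-9/4}y_z^{-1/4}.$$
Therefore
$$|G(z)-\tilde g(z)|\lesssim\frac{w(z)}{Ly_z^{1/4}}\int\frac{y_\zeta^{1/4}\,dA(\zeta)}{|1-\bar\zeta z|^{3/2}|z-\zeta|}\lesssim\frac{w(z)}{Ly_z^{1/4}}\int_0^\infty\frac{d\rho}{(y_z+\rho)^{5/4}}\lesssim\frac{w(z)}{Ly_z^{1/2}}.$$
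Thus $|(G-\tilde g)^*|\le Cw/L$. Fixing $L$ large gives both pointwise assertions.

The monomials $\zeta^j$ are orthogonal in $L^2((1-|\zeta|^2)^7dA)$, with squared norms comparable to $(j+1)^{-8}$. Also
$$\tilde g_j=4\binom{j+4}4\int G(\zeta)\bar\zeta^j(1-|\zeta|^2)^3\,dA.$$
Bessel's inequality gives $\|\tilde g\|^2\lesssim\int|G^*|^2d\lambda\lesssim n$. □

From now on $L$ is fixed, and we put
$$\gamma=2+\frac1{3L}>2,\qquad E_n(\nu)=n^{-\gamma}\sum_{k=0}^{n-1}(k+1)^{\gamma-1}\tau_k(\nu).$$
Note that $n^\gamma E_n(\nu)$ is nondecreasing and is at least $\|\nu\|$.

*Lemma 2.3*

For every measure $\nu$ on $\mathbb D$ and every $n\ge1$ there is a weight $w$ such that $\{w<1\}$ is covered by $n$ unit discs and $\int w\,d|\nu|\lesssim E_n(\nu)$.

*Proof*

Let $1/q=2+2/(3L)$, so that $\gamma q<1<q(2+1/L)$. We use the Forelli–Rudin estimate [18, Theorem 1.7]:
$$\int y_z^\alpha|1-\bar az|^{-2-\alpha-\beta}\,dA(z)\lesssim_{\alpha,\beta}y_a^{-\beta}\qquad(\alpha>-1,\ \beta>0).$$
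Together with (4), it gives
$$\int v_a^{-q}\,d\lambda\lesssim y_a^{q/L}\int\frac{y_z^{q(2+1/L)-2}}{|1-\bar az|^{q(2+2/L)}}\,dA(z)\lesssim1.$$
Take a maximal $1$-separated subset of $\{v_a<R\}$. By (9), the discs of radius $1/2$ about its points lie in $\{v_a<CR\}$, and their interiors are disjoint. Hence $\{v_a<R\}$ is covered by at most $CR^q$ unit discs.

Let $N\ge1$ be an integer. For each $j\ge0$ with $2^j\le N$, choose a union $U_j$ of at most $2^j$ unit discs, with set of centres $S_j$, such that
$$|\nu|(\mathbb D\setminus U_j)\le\tau_{2^j}(\nu)+N^{-\gamma}\|\nu\|.$$
Define
$$w=\min\Big\{1,\ \min_j\min_{a\in S_j}(2^j/N)^\gamma v_a\Big\}.$$
The set $\{w<1\}$ is covered by $C\sum_j2^j(N/2^j)^{\gamma q}\le C_2N$ unit discs. On $U_j$ we have $w\lesssim(2^j/N)^\gamma$. Sorting the points by the first $U_j$ that contains them, if any, we obtain
$$\int w\,d|\nu|\lesssim N^{-\gamma}\|\nu\|+\sum_j(2^j/N)^\gamma|\nu|(\mathbb D\setminus U_j)\lesssim E_N(\nu).$$
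Take $N=\lfloor n/C_2\rfloor$. If this is zero, take $w\equiv1$. □

The last lemma is a form of Pekarskii's inverse theorem for rational approximation [19]. We include a proof, which follows Dyn'kin's method [20].

*Lemma 2.4*

Let $s>1/2$, and suppose $\sigma_k(f)\le(k+1)^{-s}$ for all $k\ge0$. Then $f=T\nu$ with $\tau_k(\nu)\lesssim_s(k+1)^{1/2-s}$. In particular, $E_n(\nu)\lesssim_sn^{1/2-s}$ if $s<\gamma+1/2$.

*Proof*

Let $r$ be a combination of $k$ distinct kernels, and let $B$ be the Blaschke product vanishing at their parameters. On the circle $\bar r=zp/B$, where $p$ is analytic on $\overline{\mathbb D}$ and $\|p\|=\|r\|$. Put $U=\{|B|<1/2\}$. For a polynomial $h$, Stokes' formula gives
$$\langle h,r\rangle=\frac1{2\pi i}\oint hp\,\frac{\min\{1,4|B|^2\}}B\,dz=4\int_Uhp\,\overline{B'}\,dA.$$
Thus $r=T\nu_r$, where $d\nu_r=4\bar pB'(1-|z|^2)^{-1/2}1_U\,dA$. Use $pB'=(pB)'-p'B$ and the inequality $\int|F'|^2(1-|z|^2)dA\le\|F\|^2$. The Cauchy–Schwarz inequality then gives $\|\nu_r\|\le8\|r\|\lambda(U)^{1/2}$.

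By the Schwarz–Pick lemma, the unit neighbourhood of $U$ lies in $\{|B|<\rho_0\}$ for an absolute $\rho_0<1$. Let $u=\min\{\log(1/|B|),\log(1/\rho_0)\}$, which vanishes on the circle. Hardy's inequality and a change of variable give
$$\int u^2d\lambda\lesssim\int|\nabla u|^2dA=2k\log(1/\rho_0).$$
So that neighbourhood has $\lambda$-measure $O(k)$. Hence $\nu_r$ is carried by $O(k)$ unit discs, and $\|\nu_r\|\lesssim\sqrt k\,\|r\|$.

Now choose $2^j$-term approximants $f^{(j)}$ with $\|f-f^{(j)}\|\le2^{1-js}$, and put $f^{(-1)}=0$. Each difference $f^{(j)}-f^{(j-1)}$ is represented by a measure of mass $O_s(2^{j(1/2-s)})$ on $O(2^j)$ unit discs. The sum of these measures is the required $\nu$. □

## 3. Main results

Throughout this section $\Lambda$ satisfies the standing assumption. The measure $\nu$ is any representation of the signal and need not be carried by $\Lambda$.

*Theorem 1*

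Let $f=T\nu$, let $\mu$ be a measure carried by $\Lambda$, and put $h=T\mu-f$. For all integers $n,K\ge1$,
$$c\big(\tau_n(\mu)+\|h\|_\Lambda\big)\le\|\mu\|-\|f\|_\Lambda+C\Big(E_n(\nu)+\sqrt n\,\|\Pi_Kh\|+\sqrt n\,r_K(f)\Big).\tag{12}$$

*Proof*

Denote the last bracket by $X$. Take $w$ from Lemma 2.3, and put $I=\int(w+\omega_K)\,d|\mu|$. Since $w=1$ outside $n$ unit discs, $\tau_n(\mu)\le I$.

Given $g\in\mathcal B$, take $\tilde g$ from Lemma 2.2 and put $p=J_K\tilde g$. As $\tilde g\in\mathcal B$, Lemma 2.1 applies to it. We get $\|p\|\lesssim\sqrt n$ and
$$|p^*|\le1-c(w+\omega_K)\ \text{ on }\Lambda,\qquad|(g-p)^*|\lesssim w+\omega_K\ \text{ on }\mathbb D.$$
Because $J_K$ is self-adjoint and $p$ has degree less than $K$,
$$|\langle f,g-p\rangle|\le\int|(g-\tilde g)^*|\,d|\nu|+|\langle f-J_Kf,\tilde g\rangle|\lesssim X,$$
$$|\langle h,p\rangle|=|\langle\Pi_Kh,p\rangle|\lesssim X.$$
It follows that
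$$\operatorname{Re}\langle f,g\rangle\le\operatorname{Re}\langle T\mu,p\rangle+CX\le\|\mu\|-cI+CX,$$
and that
$$|\langle h,g\rangle|\le|\langle T\mu,g-p\rangle|+|\langle f,g-p\rangle|+|\langle h,p\rangle|\lesssim I+X.$$
Taking suprema over $g$ and using (7), we obtain
$$cI\le\|\mu\|-\|f\|_\Lambda+CX,\qquad\|h\|_\Lambda\lesssim I+X.$$
These two inequalities imply (12). □

*Theorem 2*

Let $f=T\nu$.

(a) Every minimizer of (1) satisfies $\tau_n(\mu)\lesssim E_n(\nu)$ for all $n\ge1$. Every minimizer of (2) satisfies $\tau_n(\mu)\lesssim E_n(\nu)+\sqrt n\,r_K(f)$.

Suppose further that $\Lambda$ is separated, and let $\mu=\sum_{a\in\Lambda}x_a\delta_a$ minimize (1). The constants below may depend on the separation and on $p$ or $s$.

(b) If $1/3\le p<1$, then $\|x\|_{\ell_p}\le C\|u\|_{\ell_p}$ for every expansion $f=\sum u_je_{a_j}$ with $u\in\ell_p$ and arbitrary $a_j\in\mathbb D$.

(c) Let $1/2<s\le5/2$, and suppose $\sigma_k(f)\le(k+1)^{-s}$ for all $k\ge0$. The $n$ largest terms of $\sum x_ae_a$ approximate $f$ in $H^2$ with error at most $Cn^{-s}$.

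*Proof*

For both programs $\Pi_Kh=0$ and $\|\mu\|\le\|f\|_\Lambda$. Thus (a) follows from Theorem 1, on letting $K\to\infty$ in the case of (1).

Let $x_{(k)}$ be the $k$th largest of the $|x_a|$. A unit disc contains at most $M$ points of $\Lambda$, so $\sum_{k>Mn}x_{(k)}\le\tau_n(\mu)$. By (a), and by $\|\mu\|\le2\|\nu\|$ for small $k$,
$$k\,x_{(k)}\lesssim E_k(\nu)\qquad(k\ge1)\tag{13}$$
for every representation $\nu$ of $f$.

For (b), arrange the $|u_j|$ decreasingly and take $\nu=\sum u_j\delta_{a_j}$. Then $\tau_k(\nu)\le\sum_{j>k}|u_j|$, so $E_n(\nu)\le\sum_j|u_j|\min\{1,j/n\}^\gamma$. By (13),
$$2^lx_{(2^l)}\lesssim\sum_{i\ge0}2^i|u_{2^i}|\min\{1,2^{(i-l)\gamma}\}.$$
Raise this to the power $p$, multiply by $2^{l(1-p)}$ and sum over $l\ge0$. Since $0<1-p<\gamma p$,
$$\|x\|_{\ell_p}^p\le\sum_l2^lx_{(2^l)}^p\lesssim\sum_i2^i|u_{2^i}|^p\lesssim\|u\|_{\ell_p}^p.$$

For (c), Lemma 2.4 and (13) give $x_{(k)}\lesssim k^{-s-1/2}$. Let $I_a$ be the arc of length $y_a$ centred at $a/|a|$ (any such arc if $a=0$). Let $\mathcal Mg$ be the nontangential maximal function of $g\in H^2$, with a fixed large aperture. Then $|g^*(a)|\lesssim y_a^{-1/2}\int_{I_a}\mathcal Mg$.

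A boundary point belongs to boundedly many $I_a$, $a\in\Lambda$, in each dyadic range of $y_a$. Hence, for finite $S\subset\Lambda$,
$$\Big(\sum_{a\in S}y_a^{-1/2}1_{I_a}\Big)^2\lesssim\sum_{a\in S}y_a^{-1}1_{I_a}.$$
The maximal theorem now gives $\sum_{a\in S}|g^*(a)|\lesssim|S|^{1/2}\|g\|$. By duality,
$$\Big\|\sum_{a\in S}x_ae_a\Big\|\lesssim|S|^{1/2}\max_{a\in S}|x_a|.$$
Apply this to the terms with ranks in $(2^jn,2^{j+1}n]$ and sum over $j\ge0$. □

*Remark 2.1*

On a fixed separated grid, (c) cannot hold for all $s$. If $a\notin\Lambda$, the distance from $e_a$ to the span of $n$ grid kernels is $|B(a)|$, where $B$ is their Blaschke product. Only $O(e^R)$ grid points lie within distance $R$ of $a$, so $|B(a)|\ge cn^{-C}$, with constants depending on $a$ and $\Lambda$. Yet $\sigma_1(e_a)=0$.

We turn to CS. Identify the polynomials of degree less than $K$ with $\mathbb R^{2K}$, and let $\Phi$ be an $m\times2K$ matrix with independent $\mathcal N(0,1/m)$ entries. Define
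$$\mathcal F_{s,t}=\Big\{f:\ \sigma_k(f)\le(k+1)^{-s}\text{ for all }k\ge0,\ \ \sum_j(j+1)^{2t}|f_j|^2\le1\Big\}.$$
The smoothness $t$ may be arbitrarily small. Without some such condition the class would contain the whole dictionary up to a factor, and would not be compact.

*Theorem 3*

(a) Let $K\ge2$, $n\ge1$ and $m\ge Cn\log K$. With probability at least $1-e^{-m/200}$, the following holds for all $f=T\nu$ and all $b,\eta$ with $\|b-\Phi\Pi_Kf\|\le\eta$. Every minimizer $\mu$ of (3) satisfies
$$\|f-\Pi_KT\mu\|+\frac{\tau_n(\mu)}{\sqrt n}\lesssim\frac{E_n(\nu)}{\sqrt n}+r_K(f)+\eta.$$

(b) Let $1/2<s\le5/2$, $0<t<s$ and $t\le2$. Let $m$ be sufficiently large and $K=\lceil m^{s/t}\rceil$. With the same probability, for all $f\in\mathcal F_{s,t}$, all such $b,\eta$ and every minimizer,
$$\|f-\Pi_KT\mu\|\lesssim_{s,t}\Big(\frac{\log m}m\Big)^s+\eta.$$

(c) Let $s>1/2$, $0<t<s$, and let $m$ be sufficiently large. For every real-linear map $\Psi:H^2\to\mathbb R^m$ and every map $\Delta:\mathbb R^m\to H^2$,
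$$\sup_{f\in\mathcal F_{s,t}}\|f-\Delta(\Psi f)\|\gtrsim_{s,t}\Big(\frac{\log m}m\Big)^s.$$

*Proof*

(a) Let $\xi$ be a standard Gaussian vector in $\mathbb R^{2K}$, viewed as a polynomial. By (6), $|\xi^*|$ attains its maximum in $\{y_z\ge c/K\}$. By (5), this maximum is at most twice the maximum over a fixed set of $O(K)$ points. The real and imaginary parts of each $\xi^*(a)$ have variance at most one. Hence
$$\mathbb E\|\xi\|_*\lesssim\sqrt{\log K}.\tag{14}$$
Let $\rho=C_3\sqrt n$, with $C_3$ a large absolute constant, and
$$S=\{\Pi_Kh:\ \|\Pi_Kh\|=1,\ \|h\|_\Lambda\le\rho\}.$$
Its Gaussian width $W=\mathbb E\sup_{v\in S}\operatorname{Re}\langle v,\xi\rangle$ is at most $\rho\,\mathbb E\|\xi\|_*$. By the assumption on $m$, we have $W\le\sqrt m/10$.

Gordon's theorem [21, Theorem 9.21] states that, for a subset $S$ of the unit sphere and $u>0$,
$$\sqrt m\,\inf_{v\in S}\|\Phi v\|>\frac m{\sqrt{m+1}}-W-u$$
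with probability at least $1-e^{-u^2/2}$. Taking $u=\sqrt m/10$ gives $\|\Phi v\|\ge1/2$ on $S$.

On this event put $h=T\mu-f$. A minimal representation of $f$ on $\Lambda$ is feasible for (3), so $\|\mu\|\le\|f\|_\Lambda$. Also $\|\Phi\Pi_Kh\|\le2\eta$. If $\|h\|_\Lambda\le\rho\|\Pi_Kh\|$, then $\|\Pi_Kh\|\le4\eta$. Otherwise Theorem 1 gives
$$C_3\sqrt n\,\|\Pi_Kh\|<\|h\|_\Lambda\le C\big(E_n(\nu)+\sqrt n\,\|\Pi_Kh\|+\sqrt n\,r_K(f)\big),$$
and we absorb the middle term by taking $C_3=2C$. In both cases $\|\Pi_Kh\|$ obeys the asserted bound. To finish, use $\|f-\Pi_Kf\|\le r_K(f)$, and apply (12) again for $\tau_n(\mu)$.

(b) We have $r_K(f)\le K^{-t}\le m^{-s}$. Apply (a) with $n\asymp m/\log m$ and the measure $\nu$ of Lemma 2.4.

(c) Fix $1<\alpha<s/t$, and put $N=\lceil m^\alpha\rceil$, $r=1-1/N$ and $1/p=s+1/2$. For $x\in\mathbb R^N$ let
$$f_x=\sum_{k=1}^Nx_k\,e_{r\exp(2\pi ik/N)}.$$
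Its $j$th Taylor coefficient is $\sqrt{1-r^2}\,r^j\sum_kx_ke^{-2\pi ijk/N}$. Parseval's identity on consecutive blocks of length $N$ gives
$$\|f_x\|\asymp\|x\|_{\ell_2},\qquad\sum_j(j+1)^{2t}|(f_x)_j|^2\lesssim_tN^{2t}\|x\|_{\ell_2}^2.$$
Keeping the $k$ largest entries of $x$ shows that $\sigma_k(f_x)\lesssim_s(k+1)^{-s}\|x\|_{\ell_p}$.

By the theorem of Foucart, Pajor, Rauhut and Ullrich [22], every subspace of $\mathbb R^N$ of codimension at most $m<N$ contains a vector $x$ with
$$\|x\|_{\ell_p}\le1,\qquad\|x\|_{\ell_2}\ge c_p\min\{1,\log(eN/m)/m\}^{1/p-1/2}.$$
Apply this to the kernel of $x\mapsto\Psi f_x$. After shrinking $x$, we may assume $\|x\|_{\ell_2}\asymp_{s,t}(\log m/m)^s$, which is at most $N^{-t}$ for large $m$. Then $\pm c_{s,t}f_x$ both belong to $\mathcal F_{s,t}$ and give the same measurements. □

*Remark 3.1*

On a separated grid, (2) and (3) are finite programs. A minimizer has least norm among the measures with the same $\Pi_KT\mu$. By duality it is carried by $\{|p^*|=1\}$ for some $p\in\mathcal B$ of degree less than $K$. By (6), only the $O(K)$ grid points with $y_a\ge c/K$ can occur.

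*Remark 3.2*

Theorem 1 also gives fast rates for denoising. Let $b=\Pi_Kf+\sigma\xi$ with $K\ge2$, and let $\mu$ minimize
$$\tfrac12\|\Pi_KT\mu-b\|^2+\theta\|\mu\|,\qquad\theta=C\sigma\sqrt{\log K}.$$
By the union bound behind (14), $\sigma\|\xi\|_*\le c\theta$ with probability at least $1-1/K$, where $c$ is the constant in (12). Comparison with a minimal representation of $f$ then gives
$$\tfrac12\|\Pi_Kh\|^2+\theta(\|\mu\|-\|f\|_\Lambda)\le c\theta\|h\|_\Lambda.$$
By (12), for every $n$,
$$\|f-\Pi_KT\mu\|^2\lesssim\theta E_n(\nu)+\theta^2n+r_K(f)^2.$$
For $\theta\le1$ and $s,t$ as in Theorem 3(b), the squared error on $\mathcal F_{s,t}$ is therefore $O(\theta^{4s/(2s+1)}+K^{-2t})$. This is the kind of improvement asked for in [10], where the atoms are normalized differently.

Finally, we lift the restriction on $s$ by using multiple poles. Put
$$e_{a,\ell}(z)=\frac{(1-|a|^2)^{\ell-1/2}}{(1-\bar az)^\ell}.$$
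For fixed $\ell$, the norms of these functions are comparable to one.

*Theorem 4*

For every $\gamma'\ge2$ there are an integer $\ell$ and a density constant $\varepsilon_0'>0$ with the following property. Suppose $\Lambda$ satisfies the standing assumption with $\varepsilon_0'$, and use $e_{a,\ell}$ in the definitions of $T\mu$ and $\|\cdot\|_\Lambda$. The signal is still given by $f=\int e_a\,d\nu$. Then Theorems 1, 2(a) and 3(a) hold with $\gamma'$ in place of $\gamma$, and Theorem 3(b) holds for $1/2<s<\gamma'+1/2$. The constants depend also on $\gamma'$.

*Proof*

Let $\ell\ge2$ and $\beta=\ell-1/2$. Let $R$ multiply the $j$th Taylor coefficient by $\binom{j+\ell-1}j$. Then
$$g^\sharp(a):=\langle g,e_{a,\ell}\rangle=(1-|a|^2)^\beta Rg(a).$$
Define $\mathcal B$ by means of $g^\sharp$. The operator $R$ commutes with $J_K$. Thus (5)–(7), (14) and Lemma 2.1 hold for $g^\sharp$, with constants depending on $\ell$. The only changes in their proofs are the exponent $\beta$ in (6), and the radial identity, which becomes
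$$\operatorname{Re}\frac{z(Rg)'(z)}{Rg(z)}=\frac{2\beta|z|^2}{1-|z|^2}+o(y^{-1}).$$
This fixes $\varepsilon_0'$ once $\ell$ is chosen.

Put $N=\gamma'+1$, and form the weights from
$$v_a(z)=(1+|z-a|/y_z)^Ne^{d(z,a)/4}.$$
Inequality (9) holds with $2$, $e^{-3L}$, $1/L$ replaced by $N$, $1$, $1/4$. The proof of Lemma 2.3 applies with $q=1/N$, since $\gamma'q<1<q(N+1/4)$. Moreover $\log w$ is Lipschitz for $d$, with a constant $C_N$ independent of $\ell$.

To replace Lemma 2.2, let $P$ be the orthogonal projection of $L^2((1-|z|^2)^{2\beta-2}dA)$ onto its analytic functions. Its kernel is $(2\beta-1)(1-\bar\zeta z)^{-2\beta}$, and the norm of $Rg$ in this space is comparable to $\|g\|$. For $g\in\mathcal B$ define $\tilde g$ by
$$R\tilde g=P\big((1-w)Rg\big).$$
Then $\|\tilde g\|^2\lesssim_\ell\lambda\{w<1\}\lesssim n$. The reproducing formula, $|g^\sharp|\le2$, and Möbius invariance give
$$|\tilde g^\sharp(z)-(1-w(z))g^\sharp(z)|\le2w(z)(2\beta-1)\int\big(e^{C_Nd(0,\zeta)}-1\big)(1-|\zeta|^2)^{\beta-2}\,dA(\zeta).$$
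The factor multiplying $w(z)$ tends to zero as $\beta\to\infty$. Fix $\ell$ so that it is at most $1/2$. Then $|\tilde g^\sharp|\le1-w/2$ on $\Lambda$, and $|(g-\tilde g)^\sharp|\le3w$ on $\mathbb D$.

In the proof of Theorem 1, the measure $\nu$ is paired with $(g-\tilde g)^*$. It therefore remains to show that $|F^\sharp|\le w$ implies $|F^*|\lesssim w$. By (9), $w(\rho z)\lesssim w(z)\big((1-\rho|z|)/y_z\big)^{1/4}$ for $0\le\rho\le1$. Hence
$$|F(z)|=(\ell-1)\Big|\int_0^1(1-\rho)^{\ell-2}RF(\rho z)\,d\rho\Big|\lesssim\frac{w(z)}{y_z^{1/4}}\int_0^1\frac{d\rho}{(1-\rho|z|)^{5/4}}\lesssim\frac{w(z)}{y_z^{1/2}}.$$
The case $w\equiv1$ also shows that $\|f\|_\Lambda\lesssim\|\nu\|$. The proofs of Theorems 1, 2(a), 3(a) and 3(b) now apply unchanged. □

## 4. Examples

Both examples concern simple kernels.

### 4.1. *Example 1*

Let $\Lambda=\mathbb D$ and
$$f=e_\alpha-e_{-\alpha},\qquad0<\alpha<1/\sqrt2.$$
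The even Taylor coefficients of $f$ vanish, and $f_{2j+1}=f_1\alpha^{2j}$ with $f_1=2\alpha\sqrt{1-\alpha^2}$. The function $g(z)=2z$ belongs to $\mathcal B$, and $|g^*|=1$ exactly on $|z|=1/\sqrt2$.

Let $\rho$ be a positive measure in the angle $\theta$, and place $\mu=e^{i\theta}\rho$ on this circle. Then
$$(T\mu)_j=2^{-(j+1)/2}\hat\rho(j-1),\qquad\|\mu\|=\hat\rho(0)=\langle T\mu,g\rangle.$$
The equation $T\mu=f$ has exactly one solution of this form:
$$d\rho=2f_1\,\frac{1-4\alpha^4}{|1-2\alpha^2e^{2i\theta}|^2}\,\frac{d\theta}{2\pi}.$$
By (7) it minimizes (1), and equality in (7) forces every minimizer to have this form. So the unique BP solution for this two-term signal has no atoms.

Now let $\Phi$ be any real $m\times2K$ matrix with $m<2K-5$. Its kernel contains a polynomial $u\ne0$ with $u_0=u_2=0$ and $u_1$ real and nonpositive. For small $\epsilon>0$, adding a real trigonometric polynomial to the density of $\rho$ gives a representation of $f+\epsilon u$ of the same form. Its mass is $2(f_1+\epsilon u_1)\le2f_1$. On the other hand, testing against $g$ shows that every measure with $\Pi_KT\mu=\Pi_Kf$ has mass at least $2f_1$. Hence (3), with exact data and $\eta=0$, has a minimizer with $\Pi_KT\mu\ne\Pi_Kf$. No condition on $\Phi$ that implies exact recovery of sparse signals can therefore explain Theorem 3.

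### 4.2. *Example 2*

Let $f(z)=(1-z)^{-\alpha}$ with $0<\alpha<1/2$. The beta integral gives $f=T\nu$, where
$$d\nu(a)=\frac{\sin\pi\alpha}\pi\,\frac{a^{\alpha-1}(1-a)^{-\alpha}}{\sqrt{1-a^2}}\,da,\qquad0<a<1.$$
With constants depending on $\alpha$, we have $\tau_k(\nu)\lesssim e^{-ck}$, $E_n(\nu)\lesssim n^{-\gamma}$ and $r_K(f)\lesssim K^{\alpha-1/2}$. Take $K=\lceil m^{5/(1-2\alpha)}\rceil$. By Theorem 3(a), $m$ exact Gaussian measurements recover $f$ with error $O((\log m/m)^{5/2})$, with high probability. The first $m$ terms of the Taylor series leave an error of order $m^{\alpha-1/2}$.

These results confirm, at the level of rates, the behaviour that Li and Qian observed. Two matters remain open. We have not computed the density constant $\varepsilon_0$, and we do not know whether simple kernels with $\Lambda=\mathbb D$ attain the optimal rate for every $s$.
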